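# Secrecy versus Precision of Channel Knowledge in the Gaussian Wiretap Channel with Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative jamming gives the Gaussian wiretap channel positive secure degrees of freedom (s.d.o.f.), but it aligns signals using measured channel gains. We determine how secrecy depends on the precision of these measurements. The channel is real and the receivers know the gains. The transmitters know them up to relative errors of order $P^{-\gamma_B/2}$ on the links to the legitimate receiver and $P^{-\gamma_E/2}$ on the links to the eavesdropper. The errors are independent across links and time, and have a bounded density after scaling. For one helper, links of equal strength and estimates with an irrational cross ratio, the s.d.o.f. is exactly $\frac12\min\{1,\gamma_B+\gamma_E\}$, so the two precisions add. For equal strengths and almost all estimates, we also find the exact tradeoff for any number of helpers and for the sum s.d.o.f. of the $K$-user multiple access wiretap channel. For one helper with unequal strengths at the legitimate receiver, we give an upper bound and show that it is tight in three parameter ranges.

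## I. Introduction

Wyner [1] showed that channel noise can keep a message secret from an eavesdropper. Csiszár and Körner [2] solved the general wiretap channel, and Leung-Yan-Cheong and Hellman [3] the Gaussian one, whose secrecy capacity stays bounded as the power $P$ grows. Tekin and Yener [4] proposed cooperative jamming by further transmitters, and He and Yener [5] showed that structured jamming makes the secrecy rate grow like $\log P$. Using real interference alignment [7], Xie and Ulukus [6] found the s.d.o.f. with $K$ transmitters for almost all gains. It is $\frac{K-1}{K}$ if one transmitter has a message and the others are helpers. It is $\frac{K(K-1)}{K(K-1)+1}$ in total if all have messages.

These schemes use the exact gains. Fritschek and Wunder [8] objected that this makes secrecy appear to depend on measurement precision, and they turned to signal-scale alignment. Their layered scheme, however, also needs two signals to meet exactly at the eavesdropper. This leaves a basic question: if the gains are known to a given number of bits, how much secrecy can any scheme provide?

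**Previous work and Contributions:** With exact gains, unequal link strengths were studied in [8], [9], and Chen and Geng [10] found the secure generalized degrees of freedom of a symmetric helper channel. He and Yener [5] allowed a time-varying error on an eavesdropper link and gave a condition under which their scheme keeps its s.d.o.f. Blind jamming [11], [12] reaches $\frac{K-1}{K}$ without the eavesdropper's gains, provided the legitimate gains are exact. By [12], this is then also the optimal sum s.d.o.f. of the multiple access channel.

The main converse tool under channel uncertainty is the aligned images method of Davoodi and Jafar [14], [15]. Chan and Jafar [16] used it to show that lattice jamming loses its advantage on the Z channel when the precision does not grow with $P$. For one helper and a common precision exponent $\gamma\le\frac12$, the entropy bound of [14] gives the upper bound $2\gamma$. The schemes above, run at reduced power, give $\gamma/2$.

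We close this gap in the model of Section II. For equal link strengths put $x=\min\{\gamma_E,1\}$ and $y=\min\{\gamma_B,1\}$, and assume that the estimates satisfy an explicit rational independence condition.

- With $K-1$ helpers, the s.d.o.f. is (Theorems 1 and 2)
$$d_H=\min\Big\{\frac{K-1}{K}(x+y),\ \frac12+\frac{K-2}{2K}\,y\Big\}.\tag{1}$$
For one helper, each bit of precision is worth half a secret bit until $\frac12$ is reached, whichever receiver's links it describes. Errors of order $P^{-1/4}$ on all links cost no s.d.o.f.
- With $K$ messages, the sum s.d.o.f. is (Theorems 5 and 6)
$$d_M=\frac{K-1}{K}\min\{1,x+y\}+\Big(\frac1K-\frac1\Lambda\Big)(x+y-1)^+,\qquad \Lambda=K^2-K+1.\tag{2}$$

The values in [6] and [12] are the corners $(x,y)=(1,1)$ and $(0,1)$. For the unequal strengths of [8], Theorems 3 and 4 give an upper bound and three ranges in which it is tight. They show that precision has no value until it exceeds the difference between the two strengths at the legitimate receiver.

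The main new tool is Lemma 3. It starts from the collision estimate of [14], which is related to Kaufman's projection argument [19]. From this estimate we extract a signal level, depending on the codewords, that describes the output entropy. Independence of the transmitters can then be used at that level. The schemes combine the alignment patterns of [6], [11], [13], placed so that the alignment errors at the eavesdropper are covered by jamming.

**Notation:** Logarithms are to base 2, $L=\frac12\log P$, and $(a)^+=\max\{a,0\}$. We write $U_{\ne j}$ for $(U_i)_{i\ne j}$. Operations on vectors act componentwise. Implied constants never depend on $P$, the block length or the code, and $P$ is taken to be large.

## II. System Model

There are $K\ge2$ transmitters, a legitimate receiver (Bob) and an eavesdropper (Eve). The receivers observe
$$Y(t)=\sum_{j=1}^K2^{a_jL}h_j(t)X_j(t)+N_Y(t),\qquad Z(t)=2^{\beta L}\sum_{j=1}^Kg_j(t)X_j(t)+N_Z(t).$$
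All signals are real, the noise is i.i.d. standard Gaussian, and $\frac1n\sum_tE[X_j(t)^2]\le1$. We consider two settings:

- *equal strengths*, where $a_1=\dots=a_K=\beta=1$;
- the strengths of [8], where $K=2$ and $a_1,a_2,\beta\ge0$ are arbitrary.

The gains are
$$h_j(t)=\hat h_j\big(1+2^{-\gamma_BL}\xi_j(t)\big),\qquad g_j(t)=\hat g_j\big(1+2^{-\gamma_EL}\xi'_j(t)\big),$$
with $\gamma_B,\gamma_E\in[0,\infty]$. The estimates $\hat h_j,\hat g_j$ are fixed, nonzero and public. The variables $\xi_j(t),\xi'_j(t)$ are i.i.d. with a fixed bounded density on $[-\frac12,\frac12]$. The receivers know the collection $\Omega$ of all gains. The transmitters know only the estimates, that is, about $\gamma_BL$ or $\gamma_EL$ bits of each gain.

In the *helper channel*, only transmitter 1 (Alice) has a message $W$. In the *multiple access channel*, $W=(W_1,\dots,W_K)$ consists of independent messages, one per transmitter. Messages are uniform, and all transmitters may use independent private randomness. A total rate $R$ is achievable if Bob's error probability and $\frac1nI(W;Z^n|\Omega)$ tend to zero. The supremum of such rates is $C_s$, and the s.d.o.f. is $\lim_{P\to\infty}C_s/L$.

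Put $\rho_j=\hat h_j/\hat g_j$. The schemes use one of two conditions:

- **(G1)** The $\rho_j$ are linearly independent over $\mathbb Q$, and so are the $1/\rho_j$.
- **(G2)** The $\Lambda$ numbers $1$ and $\rho_i/\rho_j$, $i\ne j$, are linearly independent over $\mathbb Q$.

Condition (G2) implies (G1) and holds for almost all estimates. For $K=2$, (G1) says that the cross ratio $\rho_1/\rho_2$ is irrational.

Finally, define
$$b=\min\{\beta,a_1,\dots,a_K\},\qquad p_j=a_j-b,\qquad m=\min_jp_j,$$
$$x=\min\{\gamma_E,b\},\qquad y=\min\{(\gamma_B-m)^+,b\}.$$
For equal strengths, $b=1$ and $p_j=0$, so $x,y$ are as in the introduction.

## III. The Deterministic Model

We may take $\beta=b$. In a converse this only weakens Eve. In a scheme with $b<\beta$, some transmitter has $a_j=b$, and it adds Gaussian noise of variance $2^{-2bL}/4$ to its input. This adds noise of bounded variance at Bob. After scaling, Eve then has strength $b$ and a noise variance between two positive constants.

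Next we remove the noise in the standard way [17], [18], [14].

**Lemma 1.** *Let $W$ and the inputs be independent of the gains and the noise. Replacing $Y$ by the integer part of its noiseless value changes $I(W;Y^n|\Omega)$ by $O(n)$. Replacing the inputs by their fractional parts afterwards also changes it by $O(n)$. The same holds for $Z$.*

*Proof.* A sequence of $n$ integers with bounded average second moment has entropy $O(n)$. Let $\bar Y$ be the integer part of the noiseless output. Then $H(\bar Y^n|Y^n)\le H(\bar Y^n-\lfloor Y^n\rfloor)=O(n)$. In terms of differential entropy, also
$$I(W;Y^n|\bar Y^n,\Omega)\le\mathsf h(Y^n-\bar Y^n)-\mathsf h(N_Y^n|\Omega)=O(n).$$
This proves the first claim. The integer parts of the inputs have entropy $O(n)$. Given them and $\Omega$, the outputs before and after the second replacement determine each other up to $O(1)$ choices per symbol. ∎

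### A. Achievable Scheme

All schemes use inputs that are i.i.d. over time, so we describe one channel use. Here $\bar Y,\bar Z$ are the integer parts of the noiseless outputs.

Fix an integer $Q\ge2$. A *layer of mass* $w$ is a list of $\lfloor wL/\log Q\rfloor$ public numbers $\theta_k$. All these numbers, over all layers, are independent and uniform on $[1,2]$. Layers of mass zero are omitted. A *stream of height* $\alpha\in[0,b]$ on a layer is a signal
$$L^{-2}\,2^{(\alpha-b)L}\sum_k\theta_kc_k ,$$
where the digits $c_k$ are independent and uniform on $\{0,\dots,Q-1\}$. Different streams have independent digits unless stated otherwise.

Each transmitter sends a fixed number of streams with fixed weights, which meets the power constraint for large $P$. A stream is either *message* or *noise*. Let $V_j$ be the message digits of transmitter $j$, and let $V=(V_j)_j$.

A stream of height $\alpha$ sent by transmitter $j$ with weight $\omega$ reaches Eve at height $\alpha$ with *nominal coefficient* $\omega\hat g_j$. It reaches Bob at height $\alpha+p_j$ with nominal coefficient $\omega\hat h_j$. In an *Eve-aligned* layer, each transmitter $j$ sends one stream with weight $1/\hat g_j$. In a *Bob-aligned* layer the weights are $1/\hat h_j$. A stream on its own layer has weight 1.

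At a given receiver, the streams of a layer with the same height and nominal coefficient form a *component*. Its digits are the sums of their digits, and its mass is that of the layer. It is *aligned* if it has more than one stream. No component below has more than $K$ streams.

Let $\gamma$ be the precision exponent of the receiver. A layer is *separable* there if one of the following holds:

- (a) Its components have a common height and rationally independent nominal coefficients. If $\gamma=0$, none of them is aligned.
- (b) Its components have distinct heights and none of them is aligned.

In the analysis of schemes, entropies are conditioned on the gains and the $\theta_k$, and are divided by $L$.

**Lemma 2.** *Let $\bar O$ be the output of a receiver with exponent $\gamma$. Fix $Q$ and let $P\to\infty$.*

*(i) Let $s\ge0$, and suppose that every aligned component has height at most $s+\gamma$. Let $w$ be the total mass of the components above height $s$, where components with identical digits are counted once. Then*
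$$H(\bar O)\le s+(1+\log K/\log Q)\,w+o(1).$$

*(ii) List some components of separable layers, with heights $\alpha_1,\alpha_2,\dots$, so that each contains a stream whose digits occur in no earlier member. Let $w_i\ge0$ be at most the mass of member $i$. If $w_1+\dots+w_i\le\alpha_i$ for all $i$, then*
$$H(\bar O)\ge\textstyle\sum_iw_i-o(1).$$

*Both statements hold for $H(\bar O|V)$ after the message streams are deleted.*

*Proof.* (i) Each digit of a component takes at most $KQ$ values. The digits and the gains determine an unaligned component exactly, and an aligned one of height $\alpha$ to within $O(2^{(\alpha-\gamma)L})$. Given the digits of the components above $s$, the output therefore takes $O(2^{sL})$ values.

(ii) Draw all digits twice, independently. Suppose that digit $k$ of member $i$ differs between the draws. We claim that the factor multiplying $\theta_k$ in the difference of the noiseless outputs has magnitude at least $L^{-3}2^{\alpha_iL}$. This holds for all such draws, outside one set of gains of probability $o(1)$.

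In case (b), the highest component whose digit $k$ differs dominates. In case (a) with $\gamma>0$, the factor divided by $L^{-2}2^{\alpha_iL}$ is within $O(2^{-\gamma L})$ of a nontrivial integer combination of the nominal coefficients. Only finitely many combinations occur, and none is zero. In case (a) with $\gamma=0$, this quotient is one of finitely many affine functions of the errors. Each is nonzero at the origin, hence almost surely nonzero, and none depends on $P$. This proves the claim.

Fix gains outside the exceptional set, and mark $\lfloor w_iL/\log Q\rfloor$ digits of member $i$. Let $i$ be the last member with a marked digit that differs, with $i=0$ if there is none. By the condition on the list, a given value of $i$ has probability $O(2^{-L\sum_{l>i}w_l})$. If $i\ge1$, the outputs agree with probability at most $2L^32^{-\alpha_iL}$ over the choice of $\theta_k$.

The total collision probability is thus $O(L^32^{-L\sum_lw_l})$. Entropy is at least minus the logarithm of the collision probability, and Jensen's inequality over the $\theta_k$ gives (ii). Fixing $V$ only adds a known constant to the noiseless output, so the same proofs apply given $V$. ∎

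To obtain a secrecy rate we use the random binning theorem [2]. On a memoryless channel $V\to(Y,Z)$, take an i.i.d. codebook with total rate below $I(V;Y)$ and randomization rate above $I(V;Z)$. Its error probability and leakage rate then vanish on average over the codebook.

Give each transmitter an independent codebook, and let Bob decode successively. Given the gains and codebooks, $I(W;Z^n)\le\sum_jI(W_j;Z^n|V^n_{\ne j})$. Averaged over the other codebooks, the other codewords are i.i.d. Hence, for each value of the $\theta_k$,
$$C_s\ge\sum_j\big(I(V_j;Y|V_1,\dots,V_{j-1},\Omega)-I(V_j;Z|V_{\ne j},\Omega)\big)^+\ge I(V;Y|\Omega)-K\,I(V;Z|\Omega).$$

Average over the $\theta_k$ and apply Lemma 1. Then let $P\to\infty$, and afterwards $Q\to\infty$. The error terms of Lemma 2 vanish, and we omit them from now on. We obtain the rule
$$H(\bar Y)\ge A,\quad H(\bar Y|V)\le B,\quad H(\bar Z)\le H(\bar Z|V)\quad\Longrightarrow\quad\liminf C_s/L\ge A-B.\tag{3}$$

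### B. Converse

Take a code of achievable rate $R=rL$ and sufficiently large length $n$. Let $U_j\in[0,1)^n$ be the fractional part of $X_j^n$, and put $U=(U_j)_j$. In converse proofs, $\bar Y,\bar Z$ are the blocks of integer parts of the noiseless outputs for the input $U$. Entropies are conditioned on $\Omega$ and divided by $nL$. We write $A\lesssim B$ for $A\le B+O(\log L/L)$.

Fano's inequality, secrecy and Lemma 1 give
$$r\lesssim H(\bar Y)-H(\bar Y|W),\qquad H(\bar Z)\lesssim H(\bar Z|W).\tag{4}$$

If $\gamma_E\ge b$, then $\bar Z(t)$ is within $O(1)$ of its value for zero estimation errors. If $\gamma_B\ge b+m$, the same is true of $\bar Y(t)$ after division by the factor $1+2^{-\gamma_BL}\xi_j(t)$ of a strongest link. So (4) remains valid when the exponents are lowered to these thresholds. We may therefore assume that $\gamma_E=x$ and $\gamma_B\le m+y$.

For $s\in\mathbb R^n$, let
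$$[U_j]_s=\Big(\big\lfloor2^{\lfloor(b-s(t))L\rfloor}U_j(t)\big\rfloor\Big)_{t\le n}.$$
These are the bits of $U_j$ that reach Eve above the heights $s(t)$.

A *label* $T$ is a function of $(W,U)$ with $L^{O(n)}$ possible values, so $H(T)\lesssim0$. A *cut* is a vector $s\in\mathbb R^n$ determined by $T$. Put
$$\langle s\rangle=\tfrac1n\textstyle\sum_tE[s(t)],\qquad f_j(s)=H([U_j]_s|T),\qquad\tilde f_j(s)=H([U_j]_s|W,T),$$
and let $F=\sum_jf_j$ and $\tilde F=\sum_j\tilde f_j$. These entropies are nonincreasing in $s$.

Conditioning on $T$ raises a mutual information by at most $H(T)$. The inputs are independent, also given $W$. Hence, for cuts $s\le s'$,
$$H\big([U_j]_s\,\big|\,[U_j]_{s'},U_{\ne j},T\big)\gtrsim f_j(s)-f_j(s'),\tag{5}$$
and likewise given $W$ with $\tilde f_j$. Taking $s'\ge b$ shows that entropies of truncations of different inputs add, up to the same error. For a helper $j$ we also have $f_j\lesssim\tilde f_j$.

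**Lemma 3.** *There are a label $T$ and cuts $\tau,\sigma\ge0$ such that, for every cut $s\ge0$ and every $j$,*
$$H(\bar Y)\lesssim\langle s\rangle+\sum_if_i(s-p_i),\qquad H(\bar Z|W)\lesssim\langle s\rangle+\tilde F(s),\tag{6}$$
$$H(\bar Z)\gtrsim\langle\tau\rangle+f_j(\tau)+\sum_{i\ne j}f_i(\tau+x),\tag{7}$$
$$H(\bar Y|W)\gtrsim\langle\sigma\rangle+\tilde f_j(\sigma-p_j)+\sum_{i\ne j}\tilde f_i(\sigma-p_i+m+y).\tag{8}$$

*Proof.* The bounds (6) hold for every label. Given $T$, the gains and the indicated truncations, the output at time $t$ takes $O(2^{s(t)L})$ values.

For the lower bounds, write the output of either receiver as
$$\bar O(t)=\Big\lfloor\sum_i\kappa_i(1+\eta\,\xi_i(t))U_i(t)\Big\rfloor,\qquad\eta=2^{-\gamma L}.$$
Here $|\kappa_i|$ is of order $2^{(b+o_i)L}$, with $o_i=0$ for Eve and $o_i=p_i$ for Bob. Let $\mu$ be the law of $U$. For an input block $u$, put
$$\Phi_t(u)=\Big(\sum_i\kappa_iu_i(t),\ \eta\kappa_1u_1(t),\dots,\eta\kappa_Ku_K(t)\Big)\in\mathbb R^{K+1}.$$

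*1) Collisions.* Fix $u,u'$ and $t$. Let $\delta=\|\Phi_t(u)-\Phi_t(u')\|_\infty$, and let $\delta_1$ be the largest difference among the last $K$ coordinates. The two outputs at time $t$ can agree only if $\delta\le1+K\delta_1/2$. Since the errors have a bounded density, they agree with probability $O(\min\{1,1/\delta_1\})$. In all cases, this probability is at most $C/\max\{1,\delta\}$ for a constant $C$. These bounds multiply over $t$.

*2) Choice of the cut.* Let $\mathcal K=\{0,\dots,k_0\}^n$, where $k_0=O(L)$ is so large that always $\delta\le2^{k_0}$. For $k\in\mathcal K$, put $|k|=\sum_tk(t)$ and
$$B_k(u)=\{u':\|\Phi_t(u)-\Phi_t(u')\|_\infty\le2^{k(t)}\text{ for all }t\}.$$
Assign each $u'$ to the smallest $k$ with $u'\in B_k(u)$. Step 1 gives
$$E_\Omega\,\mu\{u':\bar O(u')=\bar O(u)\}\le(2C)^n\sum_{k\in\mathcal K}2^{-|k|}\mu(B_k(u)).$$
Let $k^*(u)$ index a largest term of this sum, and write $k^*=k^*(U)$. Since $\log|\mathcal K|=O(n\log L)$, Jensen's inequality over $\Omega$ yields
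$$nL\,H(\bar O)\ge E|k^*|-E\log\mu(B_{k^*}(U))-O(n\log L).$$

*3) From neighborhoods to cells.* Let $D_k(u)$ be the cell containing $u$ in the partition defined by $(\lfloor2^{-k(t)}\Phi_t(\cdot)\rfloor)_{t\le n}$. The set $B_k(u)$ lies in the union of the cells adjacent or equal to $D_k(u)$. This relation is symmetric, and each cell is related to at most $3^{(K+1)n}$ cells. So, for fixed $k$,
$$E\,\frac{\mu(B_k(U))}{\mu(D_k(U))}\le3^{(K+1)n}.$$
Summing over $k$ and using Jensen's inequality, we may replace $B_{k^*}(U)$ in step 2 by $D=D_{k^*}(U)$ at a cost of $O(n\log L)$.

For each $k$, the masses of the cells form a probability distribution. Gibbs' inequality thus gives $-E\log\mu(D)\ge nL\,H(D|k^*)$. With $\tau=k^*/L$ and any label $T$ that determines $\tau$, we obtain
$$H(\bar O)\gtrsim\langle\tau\rangle+H(D|T).$$

*4) Independence.* Up to $O(1)$ choices per symbol, the last $K$ coordinates of $D$ determine $G=([U_i]_{\tau-o_i+\gamma})_i$. In the same sense, the first coordinate and $U_{\ne j}$ determine $[U_j]_{\tau-o_j}$. By (5),
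$$\begin{aligned}H(D|T)&\gtrsim H(G|T)+H\big([U_j]_{\tau-o_j}\,\big|\,G,U_{\ne j},T\big)\\&\gtrsim f_j(\tau-o_j)+\sum_{i\ne j}f_i(\tau-o_i+\gamma).\end{aligned}$$
For Eve this is (7).

For Bob, apply steps 1–3 to the law of $U$ given each value of $W$, and call the resulting cut $\sigma$. Averaging over $W$ and repeating step 4 gives (8), because $\gamma_B\le m+y$. Finally, take $T=(\tau,\sigma)$. ∎

**Lemma 4.** *For every cut $s\ge0$ and every $j$,*
$$f_j(s)\lesssim\tilde F(s).\tag{9}$$
*For equal strengths, also*
$$r\lesssim\langle s\rangle+F(s)-\tilde F(s)-\big(\tilde f_j(0)-\tilde f_j(s)\big).\tag{10}$$

*Proof.* Let $\bar Z_s=\lfloor2^{-sL}\bar Z\rfloor$ and $[U]_s=([U_i]_s)_i$. Up to $O(1)$ choices per symbol, $(\bar Z_s,U_{\ne j})$ determines $[U_j]_s$, and $[U]_s$ determines $\bar Z_s$. By (4), $I(W;\bar Z_s|T)\lesssim0$. Therefore
$$f_j(s)\lesssim H(\bar Z_s|T)\lesssim H(\bar Z_s|W,T)\lesssim\tilde F(s).$$

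For (10), the chain rule gives
$$r\lesssim I(W;[U]_s|T)+H(\bar Y|[U]_s,T)-H(\bar Y|[U]_s,W,T).$$
The first term is $\lesssim F(s)-\tilde F(s)$, and the second is $\lesssim\langle s\rangle$. In the third, condition further on $U_{\ne j}$. Then $\bar Y$ determines $[U_j]_0$ up to $O(1)$ choices per symbol, and (5) applies. ∎

## IV. The Gaussian Wiretap Channel with Helpers

In this section the strengths are equal and only Alice has a message.

### A. Achievable Scheme

**Theorem 1.** *For equal strengths and under (G1), the channel with $K-1$ helpers satisfies $\liminf C_s/L\ge d_H$.*

*Proof.* Put
$$w=\min\Big\{\frac xK,\frac{1-y}{2(K-1)}\Big\},\qquad\ell=y+(K-2)w,\qquad\lambda=\ell+Kw\le1.$$
We use the following signals.

1. An Eve-aligned layer has mass $w$ and height $\lambda$. Alice's stream is message and the others are noise.
2. Each helper $j\ge3$ repeats its digits from item 1 at height $\ell$, on its own layer.
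3. A Bob-aligned layer has mass $y/K$ and height $y$. All $K$ streams are noise.
4. Alice sends a message stream of height $\ell$ on its own layer of mass $\ell$.

At Bob, item 1 has $K$ components with coefficients $\rho_j$. Listing item 4 and then these components gives $H(\bar Y)\ge\lambda$. The only aligned component is item 3, at height $y\le\gamma_B$. Item 2 has no new digits. So Lemma 2(i) with $s=0$ gives $H(\bar Y|V)\le y/K+(K-1)w$.

At Eve, item 1 is one component, of height $\lambda\le\ell+\gamma_E$. Lemma 2(i) with $s=\ell$ gives $H(\bar Z)\le\ell+w$.

Given $V$, list the $K$ components of item 3, whose coefficients at Eve are $1/\rho_j$. Then list the $K-2$ streams of item 2, and then item 1, which contains the unrepeated digits of transmitter 2. The partial sums after these three groups are $y$, $\ell$ and $\ell+w$, and the heights are $y$, $\ell$ and $\lambda$. Hence $H(\bar Z|V)\ge\ell+w$.

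By (3), we achieve
$$\lambda-\frac yK-(K-1)w=\frac{K-1}{K}\,y+(K-1)w=d_H.\qquad∎$$

### B. Converse

**Theorem 2.** *For equal strengths and all nonzero estimates, the channel with $K-1$ helpers satisfies $C_s\le d_HL+O(\log L)$.*

*Proof.* Averaging (7) and (8) over $j$ gives
$$H(\bar Z)\gtrsim\langle\tau\rangle+\tfrac1KF(\tau)+\tfrac{K-1}KF(\tau+x),\tag{11}$$
$$H(\bar Y|W)\gtrsim\langle\sigma\rangle+\tfrac1K\tilde F(\sigma)+\tfrac{K-1}K\tilde F(\sigma+y).\tag{12}$$
Apply the first bound in (6) at $\tau$ and $\tau+x$, with weights $\frac1K$ and $\frac{K-1}K$. Apply the second at $\sigma$ and $\sigma+y$, with the same weights. This shows
$$H(\bar Y)-H(\bar Z)\lesssim\tfrac{K-1}Kx,\qquad H(\bar Z|W)-H(\bar Y|W)\lesssim\tfrac{K-1}Ky.$$
By (4),
$$r\lesssim\tfrac{K-1}K(x+y).\tag{13}$$
So far, the argument also applies to the multiple access channel.

For the second term of (1), put
$$s=\sigma+y,\qquad A=\sum_{j\ge2}\tilde f_j(s),\qquad S=\sum_{j\ge2}\big(\tilde f_j(\sigma)-\tilde f_j(s)\big).$$
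Averaging (8) over the helpers only gives
$$H(\bar Y|W)\gtrsim\langle\sigma\rangle+\tilde f_1(s)+A+\tfrac{S}{K-1}.$$
We have $H(\bar Y)\lesssim1$. By (6) and (9), we also have
$$H(\bar Y)\lesssim\langle\sigma\rangle+y+f_1(s)+A\lesssim\langle\sigma\rangle+y+\tilde f_1(s)+2A.$$
Subtracting the lower bound on $H(\bar Y|W)$ from each gives
$$r\lesssim1-\langle\sigma\rangle-A-\tfrac S{K-1},\qquad r\lesssim y+A-\tfrac S{K-1}.$$
Moreover, (10) and (9) at $\sigma$ give
$$r\lesssim\langle\sigma\rangle+f_1(\sigma)-\tilde f_1(\sigma)\lesssim\langle\sigma\rangle+A+S.$$

Add these three bounds on $r$ with weights $\frac12$, $\frac12-\frac1K$ and $\frac1K$. The terms $A$ and $S$ cancel, and $\langle\sigma\rangle$ has a nonpositive coefficient. Thus $r\lesssim\frac12+\frac{K-2}{2K}y$. ∎

## V. One Helper with Unequal Link Strengths

Now $K=2$, only Alice has a message, and $a_1,a_2,\beta\ge0$ are arbitrary. These exponents play the roles of $n_{11},n_{21},n_2$ in [8]. Put
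$$\Delta=|a_1-a_2|,\qquad p=m+\Delta,\qquad b'=b-(a_2-a_1)^+,\qquad\psi(\gamma)=\min\{\gamma/2,(\gamma-\Delta)^+\},$$
and
$$d_U=\min\big\{a_1,\ p+b'/2,\ p+\psi(x)+\psi(y)\big\}.$$
Note that $p+b'/2=(a_1+p)/2$.

### A. Achievable Scheme

**Theorem 3.** *Assume that $\Delta>0$ or that (G1) holds. Then $\liminf C_s/L\ge d_U$ in each of the following cases:*

- *(A) $\min\{x,y\}\le\Delta$;*
- *(B) $x+y\le b'$;*
- *(C) $\min\{x,y\}\ge2\Delta$ and $b'\ge4\Delta$.*

*Proof.* Let $\varphi(0)=0$, and let $\varphi(v)=v+\max\{v,\Delta\}$ for $v>0$. For $v\ge0$, the conditions $v\le\psi(\gamma)$ and $\varphi(v)\le\gamma$ are equivalent.

Choose $0\le v\le\psi(x)$, $0\le z\le\psi(y)$ and $\nu\ge\varphi(z)-2z$. Set
$$w=\varphi(v)-v,\qquad\ell=2z+\nu,\qquad\lambda=\ell+\varphi(v).$$
We require $\lambda\le b$. If $a_2>a_1$, we also require $\nu\ge\Delta+v-w$. The signals are as follows.

1. An Eve-aligned layer has mass $w$ and height $\lambda$. Alice's stream is message and the helper's is noise.
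2. A Bob-aligned noise layer has mass $z$. The transmitter that is stronger at Bob uses height $\varphi(z)-\Delta$, and the other uses height $\varphi(z)$.
3. The helper sends noise of height $\ell$ on its own layer of mass $\nu$.
4. Alice sends a message stream of height $\ell$ on its own layer of mass $\ell+p_1$.

Item 1 is separable at Bob, and item 2 is separable at Eve. This follows from (b) if $\Delta>0$, and from (a) otherwise. If item 2 is present, it reaches Bob as one component of height $\varphi(z)+m\le\gamma_B$. Also $\varphi(z)\le\ell$ and $\lambda\le\ell+\gamma_E$. So Lemma 2(i) gives
$$H(\bar Y|V)\le z+\nu+w,\qquad H(\bar Z)\le\ell+w.$$
At Eve, list the lower stream of item 2, its upper stream, item 3, and the noise of item 1. For $z>0$ we have $z\le\varphi(z)-\Delta$ and $2z\le\varphi(z)$. Hence $H(\bar Z|V)\ge\ell+w$.

At Bob we use the following lists.

| Case | Members, in order | Masses used | Heights |
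|---|---|---|---|
| $a_1\ge a_2$ | item 4, helper's item 1, Alice's item 1 | $\ell+p,\ v,\ w$ | $\ell+p,\ \lambda+m,\ \lambda+p$ |
| $a_2>a_1$ | item 4, item 3, Alice's item 1, helper's item 1 | $\ell+m,\ \Delta+v-w,\ w,\ w$ | $\ell+m,\ \ell+p,\ \lambda+m,\ \lambda+p$ |

For $v>0$, the conditions of Lemma 2(ii) follow from $w=\max\{v,\Delta\}$. For $v=0$, item 1 is absent and the shorter lists satisfy them. In all cases $H(\bar Y)\ge\lambda+p$. By (3), we achieve
$$\lambda+p-(z+\nu+w)=p+v+z.$$

It remains to choose the parameters. Take $\nu=\varphi(z)-2z$ if $a_1\ge a_2$, and $\nu=\Delta$ otherwise. Then all requirements hold whenever $\varphi(v)+\varphi(z)\le b'$.

In case (B), take $v=\psi(x)$ and $z=\psi(y)$. In case (C) with $x+y>b'$, first lower $x$ and $y$ to values that are at least $2\Delta$ and sum to $b'$. The same choice then achieves $p+b'/2$.

In case (A), one of $\psi(x),\psi(y)$ is zero. There are three possibilities.

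- If $a_1\ge a_2$, the choice $v=\psi(x)$, $z=\psi(y)$ is allowed, since $x,y\le b=b'$.
- If $a_2>a_1$ and $b\ge\Delta$, take $\nu=\Delta+v-w$. Since $vz=0$, this is admissible and gives $\lambda=\Delta+2(v+z)$. We can therefore choose $v+z=\min\{\psi(x)+\psi(y),b'/2\}$.
- If $a_2>a_1$ and $b<\Delta$, use only items 3 and 4, with $\ell=\nu=b$. Listing item 4 and then all of item 3 gives $H(\bar Y)\ge a_1+b$. Also $H(\bar Y|V)\le b$ and $H(\bar Z)\le b\le H(\bar Z|V)$. So $a_1$ is achieved.

In each case we reach one of the three terms that define $d_U$. ∎

### B. Converse

**Theorem 4.** *For all $a_1,a_2,\beta\ge0$, all precision exponents and all nonzero estimates, the channel with one helper satisfies $C_s\le d_UL+O(\log L)$.*

*Proof.* The first two terms follow the arguments of [6], [8]. By (9),
$$r\lesssim I(W;[U_1]_0,U_2)+H(\bar Y|[U_1]_0,U_2)\lesssim f_1(0)-\tilde f_1(0)+p_1\lesssim\tilde f_2(0)+p_1.$$
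Since $\tilde f_2(0)\le b$, this gives $r\lesssim a_1$. We also have $H(\bar Y)\lesssim b+p$ and $H(\bar Y|W)\ge H(\bar Y|W,U_1)\gtrsim\tilde f_2(0)$. Thus $r\lesssim b+p-\tilde f_2(0)$. Adding the two bounds gives $2r\lesssim a_1+p$.

For the third term, name the transmitters $i,j$ so that $p_i=p$ and $p_j=m$. For every constant $c\ge0$, (6) gives
$$H(\bar Y)\lesssim\langle\tau\rangle+p+c+f_i(\tau+c)+f_j(\tau+c+\Delta).$$
Average the choices $c=0$ and $c=x$, and compare with the average of the two bounds (7). By monotonicity, $H(\bar Y)-H(\bar Z)\lesssim p+x/2$.

For $c=(x-\Delta)^+$, the last two terms are at most $f_i(\tau)+f_j(\tau+x)$. So (7) also gives $H(\bar Y)-H(\bar Z)\lesssim p+(x-\Delta)^+$. Hence
$$H(\bar Y)-H(\bar Z)\lesssim p+\psi(x).$$

Next, (8) and monotonicity give
$$H(\bar Y|W)\gtrsim\langle\sigma\rangle+\tilde f_i(\sigma)+\tilde f_j(\sigma+y),$$
$$H(\bar Y|W)\gtrsim\langle\sigma\rangle+\tilde f_j(\sigma)+\tilde f_i(\sigma+(y-\Delta)^+).$$
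The average of the right sides is at least $\langle\sigma\rangle+\frac12\tilde F(\sigma)+\frac12\tilde F(\sigma+y)$. The second right side is at least $\langle\sigma\rangle+\tilde F(\sigma+(y-\Delta)^+)$. Comparing each with (6) yields
$$H(\bar Z|W)-H(\bar Y|W)\lesssim\psi(y).$$
Now (4) gives $r\lesssim p+\psi(x)+\psi(y)$. ∎

## VI. The Gaussian Multiple Access Wiretap Channel

The strengths are equal again, and all $K$ transmitters have messages.

### A. Achievable Scheme

**Theorem 5.** *For equal strengths and under (G2), the sum secrecy capacity satisfies $\liminf C_s/L\ge d_M$.*

*Proof.* Put $\lambda=\min\{1,x+y\}$ and $\ell=\lambda-x$, so that $0\le\ell\le y\le\lambda$. Let $w=(\lambda-y)/K$ and $z=(y-\ell)/\Lambda$. We use the following signals.

1. An Eve-aligned layer has mass $w$ and height $\lambda$. One stream is noise and the others are message.
2. A layer of mass $z$ carries $K^2$ streams of height $y$, in the pattern of [6]. For each $j$, transmitter $j$ sends a noise stream with weight $1/\hat h_j$. Each transmitter $i\ne j$ sends a message stream with weight $1/(\hat g_i\rho_j)$.
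3. A Bob-aligned noise layer has mass $\ell/K$ and height $\ell$.
4. Transmitter 1 sends a message stream of height $\ell$ on its own layer of mass $\ell$.

At Bob, item 2 has $\Lambda$ components, with coefficients $1$ and $\rho_i/\rho_j$. All its noise lies in the first of them. Listing the components of items 4, 2 and 1 gives the partial sums $\ell$, $y$ and $\lambda$. So $H(\bar Y)\ge\lambda$. All aligned components have height at most $y\le\gamma_B$, so $H(\bar Y|V)\le w+z+\ell/K$.

At Eve, item 2 has $K$ components, with coefficients $1/\rho_j$, and each contains one noise stream. Lemma 2(i) with $s=\ell$ gives $H(\bar Z)\le\ell+Kz+w$. Given $V$, list the noise streams of items 3, 2 and 1. Since $\ell+Kz\le y$ and $y+w\le\lambda$, we get $H(\bar Z|V)\ge\ell+Kz+w$.

By (3), we achieve
$$\lambda-w-z-\frac\ell K=\frac{K-1}K\lambda+\Big(\frac1K-\frac1\Lambda\Big)(y-\ell).$$
This equals $d_M$, because $y-\ell=(x+y-1)^+$. ∎

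### B. Converse

**Theorem 6.** *For equal strengths and all nonzero estimates, the sum secrecy capacity satisfies $C_s\le d_ML+O(\log L)$.*

*Proof.* For $x+y\le1$, this is (13). Otherwise, put
$$\zeta=H(\bar Z),\qquad A=\tilde F(\sigma+y),\qquad B=F(\tau+x).$$
By (4) and (6), every cut $s\ge0$ satisfies
$$\tilde F(s)\gtrsim\zeta-\langle s\rangle.\tag{14}$$
Inserting (14) at $\sigma$ into (12) gives
$$H(\bar Y|W)\gtrsim\tfrac{K-1}K(\langle\sigma\rangle+A)+\tfrac1K\zeta.$$

By (6) and (9), we have the three bounds
$$H(\bar Y)\lesssim1,\qquad H(\bar Y)\lesssim\langle\tau\rangle+x+B,\qquad H(\bar Y)\lesssim\langle\sigma\rangle+y+KA.$$
Add them with weights $K^2-2(K-1)$, $K-1$ and $K-1$, and subtract $K^2H(\bar Y|W)$. The term $A$ cancels, and $\langle\sigma\rangle$ has a negative coefficient. Thus
$$K^2r\lesssim\Lambda+(K-1)(x+y-1)+(K-1)(\langle\tau\rangle+B)-K\zeta.\tag{15}$$

On the other hand, averaging (10) at $\tau$ over $j$ gives
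$$r\lesssim\langle\tau\rangle+F(\tau)-\tfrac{K-1}K\tilde F(\tau)-\tfrac1K\tilde F(0).$$
By (11), $F(\tau)\lesssim K(\zeta-\langle\tau\rangle)-(K-1)B$. Together with (14) at $\tau$ and at $0$, this yields
$$\tfrac K{K-1}\,r\lesssim K\zeta-(K-1)\langle\tau\rangle-KB.\tag{16}$$
Adding (15) and (16) and dropping $-B$ gives
$$\tfrac{K\Lambda}{K-1}\,r\lesssim\Lambda+(K-1)(x+y-1).$$
Since $\frac{(K-1)^2}{K\Lambda}=\frac1K-\frac1\Lambda$, this is $r\lesssim d_M$. ∎

## VII. Conclusions

When the estimation errors vary independently over time, secrecy does depend on measurement precision. For equal strengths and almost all estimates, (1) and (2) give the dependence exactly. With one helper, and on the multiple access channel, only $x+y$ matters. With several helpers the two precisions play different roles: if $\gamma_B=0$, no number of helpers gives more than $\frac12$.

Signal-scale alignment does not remove this dependence. Consider the setting plotted in [8], with $a_1=\beta=1$. Take $\frac45\le a_2<1$ and $\gamma_B=\gamma_E=\gamma$. Cases (B) and (C) then cover every $\gamma$, and for all nonzero estimates
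$$\lim\frac{C_s}{L}=\min\Big\{1-\frac{a_2}2,\ \Delta+\min\{\gamma,\,2(\gamma-\Delta)^+\}\Big\},\qquad\Delta=1-a_2.$$
For $\gamma\le\Delta$, no scheme exceeds $\Delta$, the value reached by jamming at Bob's noise level. The upper bound $1-a_2/2$ of [8] is attained exactly when $\gamma\ge a_2/2$.

Three questions are not settled here. Outside cases (A)–(C), we do not determine the exact value for unequal strengths. Our bounds match to within $o(\log P)$, not to within a constant. Finally, step 1 of Lemma 3 uses independence over time, so the converses do not cover an unknown error that stays constant during the whole block.
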